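# Tight Approximation Bounds for Simultaneous Clustering and Training with Approximately Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRESTO framework of Sangani et al. (2023) splits a training set among $K$ models so as to minimize a sum of monotone $\alpha$-submodular costs of curvature at most $\kappa$. Its guarantee is $1/(\alpha^2(1-\kappa))$. We determine how far this can be improved with polynomially many value queries. For all $K\ge2$, $\alpha$ and $\kappa$, the best ratio is $\Theta(\alpha^{-1}\min\{K,\ln\frac{e}{1-\kappa}\})$. We find its exact value for two models, for small curvature, for unrestricted curvature, and in the limit of many models. With unrestricted curvature it is $K/(2\alpha)$, with one exception: for $K=3$ and $1/2<\alpha<1$ it is strictly smaller, for example $\sqrt5$ at $\alpha=2/3$. Here the algorithm and the lower bound both come from one distortion of the Lovász extension. Finally, for an $\alpha$-submodular training objective with identical architectures, *every* partition is within a factor $1/K+(1-1/K)/\alpha$ of optimal, and no query-efficient algorithm guarantees a smaller constant. Under the Unique Games Conjecture, doing so is NP-hard even for explicit convex losses.

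## 1. Introduction

A mixture model can be learned without generative assumptions by partitioning the data and fitting one model to each part. Sangani et al. (2023) cast this task as the minimization of a set function over the spanning sets of a partition matroid. They bound its approximate submodularity $\alpha$ and its curvature $\kappa$, and derive a guarantee for their algorithm, PRESTO, from these two numbers. The guarantee does not involve the number of models. Without a curvature bound, it grows linearly with the number of instances. No matching lower bound accompanies it.

### 1.1. Present Work

We ask what any query-efficient algorithm can deduce from $K$, $\alpha$ and $\kappa$. Our contributions are the following.

**Optimal ratios.** Theorem 2 gives the best ratio up to an absolute constant for all parameters, and exactly in four regimes. The dependence on $1/\alpha$ is linear, and the dependence on $1/(1-\kappa)$ is logarithmic. The lower bounds need no complexity assumption.

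**A relaxation with a matching hard instance.** We reweight the level sets of the Lovász extension using a piecewise linear function $\psi$. An algorithm can find a fractional partition whose reweighted cost is nearly at most the optimum (Lemma 3). Conversely, a random set of density $p$ can be hidden from value queries at relative cost $\psi(p)$ (Lemma 4). The kink of $\psi$ causes the exception at $K=3$.

**Application to trained losses.** Costs that arise from training always have curvature zero. For identical architectures, we show that an arbitrary partition already attains the best possible worst-case ratio in terms of $K$ and $\alpha$ (Theorem 6).

### 1.2. Related Work

**Submodular cost allocation.** For $\alpha=1$ and $N$ instances, Svitkina and Tardos (2010) give a greedy $O(\log N)$-approximation, and Chekuri and Ene (2011) study the Lovász relaxation. Santiago and Shepherd (2018) obtain ratio $K$. Mizutani (2025) obtains $K/2$, with matching hardness under the Unique Games Conjecture (UGC). That work rests on the rounding of Lovász (1975) and the gap instance of Aharoni et al. (1996) for $K$-partite hypergraphs. We use both ideas, and claim no novelty for the ratio $K/2$ at $\alpha=1$.

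**Curvature and approximate submodularity.** Iyer et al. (2013) prove guarantees that tend to $1/(1-\kappa)$ for constrained submodular minimization, with lower bounds for several constraints. El Halabi and Jegelka (2020) show that the Lovász extension loses at most a factor $1/\alpha$, and prove a lower bound for differences of set functions. Their method and Lovász's rounding together yield the upper bound $K/(2\alpha)$. The matching lower bound for $\alpha<1$ and the improvement at $K=3$ are, to our knowledge, new. Our result for many models adapts the greedy rule of Svitkina and Tardos and the set-cover trade-off of Guha and Khuller (1999), whose constant $1.463$ is $\omega(2/3)$ below.

**Query lower bounds.** Hiding a random set behind a symmetric function is a standard technique (Svitkina and Fleischer, 2011; Vondrák, 2013). Ene et al. (2013) use it to turn fractional solutions of submodular partition problems into oracle lower bounds. Lemma 4 is a version that gains the exact additional factor allowed by $\alpha$-submodularity.

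**Clustering with general losses.** Ding et al. (2024) analyze a generalization of $k$-means++ for smooth, strongly convex losses. Their guarantees concern excess loss and condition numbers, and are not comparable with ours.

## 2. Problem Formulation

### 2.1. Notations

Let $D$ be a set of $N$ instances and let $[K]=\{1,\dots,K\}$. For a set function $g$, write $g(i)=g(\{i\})$ and $g(T\mid S)=g(S\cup T)-g(S)$. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$. The indicator vector of $S$ is $\mathbf 1_S$.

**Definition 1.** For $\alpha\in(0,1]$ and $\kappa\in[0,1]$, the class $\mathcal F(\alpha,\kappa)$ consists of the monotone functions $g:2^D\to\mathbb R$ with $g(\emptyset)=0$ that satisfy:

1. **$\alpha$-submodularity:** $g(i\mid S)\ge\alpha\,g(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$.
2. **Curvature at most $\kappa$:** $g(i\mid S)\ge(1-\kappa)g(i)$ whenever $i\notin S$.

The second condition bounds the curvature at every set, as in Theorem 2 of Sangani et al. It is vacuous when $\kappa=1$. The two conditions give

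$$(1-\kappa)g(i)\le g(i\mid S)\le g(i)/\alpha .\tag{1}$$

We write $\beta=1/(\alpha(1-\kappa))\in[1,\infty]$ for the ratio of the two bounds.

### 2.2. Problem Statement

Given value oracles for $g_1,\dots,g_K\in\mathcal F(\alpha,\kappa)$, the task is to

$$\text{minimize }\sum_{k\in[K]}g_k(S_k)\quad\text{over partitions }(S_1,\dots,S_K)\text{ of }D.\tag{2}$$

Parts may be empty, and OPT denotes the minimum. In the training problem (Eq. (9) of Sangani et al.),

$$g_k(S)=\min_\theta\sum_{i\in S}\big[\ell_{ik}(\theta)+\lambda\|\theta\|^2\big],\tag{3}$$

where $\ell_{ik}\ge0$ is the loss of model $k$ on instance $i$. A value query is then one exact training run.

Let $\rho_K(\alpha,\kappa)$ be the infimum of all $\rho$ such that some randomized algorithm, using $\mathrm{poly}(N)$ queries, has expected cost at most $\rho\cdot\mathrm{OPT}$ on every input. The parameters $K,\alpha,\kappa$ are fixed and known. Our algorithms take polynomially many arithmetic operations. Our query lower bounds hold even against $e^{o(N)}$ queries.

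### 2.3. Connection with PRESTO

With exact training, the first iteration of PRESTO sends each instance $i$ to a model $k$ minimizing $g_k(i)$. Later iterations compare the score $\alpha g_k(i\mid S_k\setminus i)\le g_k(i)$ with the scores $g_l(i)/\alpha\ge g_k(i)$ of the other models. So if ties favor the current model, no instance moves again.

By (1), the resulting ratio is at most $\beta$. This is tight for $K=2$ and $\kappa<1$. Let $g_1$ charge $1$ for the first instance and $1/\alpha$ for each later one. Let $g_2$ charge $1+\epsilon$ for the first and $(1-\kappa)(1+\epsilon)$ for each later one. PRESTO uses only $g_1$, and its ratio tends to $\beta/(1+\epsilon)$. Improving on $\beta$ therefore requires different algorithms.

## 3. The Optimal Approximation Ratio

### 3.1. Main Result

For $\kappa<1$, let $\omega=\omega(\kappa)\ge1$ be the unique solution of

$$(1-\kappa)\,\omega=1-\kappa+\kappa e^{-\omega}.\tag{4}$$

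Equivalently, $\omega=1+W\big(\kappa/(e(1-\kappa))\big)$, where $W$ is the Lambert function.

**Theorem 2.** *Let $K\ge2$, $\alpha\in(0,1]$ and $\kappa\in[0,1]$.*

1. ***Small curvature:*** *If $\kappa\le\frac{1-\alpha}{K-\alpha}$, then $\rho_K(\alpha,\kappa)=\frac1K+(1-\frac1K)\beta$.*
2. ***Two models:*** *$\rho_2(\alpha,\kappa)=\min\{1/\alpha,\ (1+\beta)/2\}$.*
3. ***Unrestricted curvature:*** *$\rho_K(\alpha,1)=K/(2\alpha)$, unless $K=3$ and $1/2<\alpha<1$. In that case*
$$\rho_3(\alpha,1)=\frac{3\alpha}{3\alpha-2+\sqrt{(6\alpha^2-8\alpha+4)/(1+\alpha)}}<\frac3{2\alpha}.$$
4. ***Many models:*** *If $\kappa<1$, then $\sup_K\rho_K(\alpha,\kappa)=\omega(\kappa)/\alpha$.*
5. ***All parameters:*** *$\rho_K(\alpha,\kappa)=\Theta\big(\frac1\alpha\min\{K,\ln\frac e{1-\kappa}\}\big)$, with absolute constants.*

The upper bounds are proven in Appendix A.2 and the lower bounds in Appendix A.3.

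**Discussion on the size of the improvement.** Take $\alpha=1/2$ and $\kappa=0.99$. The published guarantee is $400$, and PRESTO's actual worst case is $200$. The best ratio valid for all $K$ is about $7.26$, and for $K=4$ it is at most $4$.

### 3.2. A Distorted Lovász Extension

Define

$$\psi(p)=\max\Big\{\alpha p,\ 1-\frac{1-p}{\alpha}\Big\},\qquad p\in[0,1].$$

This function is convex and increasing, and satisfies $\psi(p)\le p$. Its two pieces meet at $p_0=1/(1+\alpha)\ge1/2$. For $x\in[0,1]^D$, put

$$\hat g(x)=\int_0^1 g(\{i:x_i\ge\tau\})\,\psi'(\tau)\,d\tau .$$

This is the Lovász extension evaluated at $(\psi(x_i))_i$. It is at least $\alpha$ times the ordinary extension at $x$. It need not be convex, but it has the following substitute for subgradients (proven in Appendix A.1).

**Lemma 3.** *Let $g\in\mathcal F(\alpha,1)$. Order $D$ by decreasing $x_i$, and let $y_i$ be the marginal gain of $i$ given its predecessors. Let $P=\{i:x_i>p_0\}$ and*

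$$A_x(z)=\sum_{i\in P}y_i\Big(1-\frac{1-z_i}{\alpha}\Big)+\sum_{i\notin P}\alpha y_iz_i .$$

*Then $A_x(x)=\hat g(x)$, and $A_x(\mathbf 1_R)\le g(R)$ for every $R\subseteq D$.*

**Outline of the algorithm for part (3).** Gradient descent with these affine functions finds a fractional partition $x$ with $\sum_k\hat g_k(x_{\cdot k})\le(1+\epsilon)\mathrm{OPT}$. We then round with one threshold per model, where the thresholds sum to $1$. For $K\ge4$ the thresholds lie in $[0,2/K]$, below the kink. For $K=3$ and $1/2<\alpha<1$ they reach past it, which lowers the ratio.

### 3.3. Hiding a Fractional Solution

A *block* consists of:

- a set $E$, a density $p\in(0,1)$ and a slack $\Delta\ge1$;
- a number $\mu$ with $\psi(p)\le\mu p\le p$;
- a concave, nondecreasing, piecewise linear function $H$ with $H(0)=0$.

Put $\nu=(1-\mu p)/(1-p)\ge1$. The condition $\mu p\ge\psi(p)$ says exactly that $\mu\ge\alpha$ and $\nu\le1/\alpha$. For $R\subseteq E$, define

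$$f_R(S)=\mu p\,H\Big(s+\frac\delta p\Big)+(1-\mu p)\,H\Big(s-\frac{\delta}{1-p}\Big),$$

where $s=|S\cap E|$ and $\delta=\max\{0,\ |S\cap R|-ps-\Delta\}$.

**Lemma 4.**

1. *$f_R\in\mathcal F(\alpha,1)$. If the slopes of $H$ lie in $[h_0,h_1]$, then the marginal gains of elements of $E$ lie in $[\mu h_0,\nu h_1]$.*
2. *Suppose $R$ contains each element of $E$ independently with probability $p$. For each fixed $S$, we have $f_R(S)=H(|S\cap E|)$ except with probability $e^{-2\Delta^2/|E|}$.*
3. *If $\mathbb E|R|=p|E|$, then $\mathbb E f_R(R)\le\mu p\,H(|E|)+H(\Delta/(1-p))$.*

The proof is in Appendix A.1. Taking $\mu p=\psi(p)$ hides a set whose cost is essentially the one that $\hat g$ predicts.

The lemma also settles the general matroid problem to which Sangani et al. note that their method applies (proven in Appendix A.4).

**Proposition 5.** *Let $\kappa<1$. Consider minimizing an arbitrary $G\in\mathcal F(\alpha,\kappa)$ on the ground set $D\times[K]$ over the sets that meet every $\{i\}\times[K]$. The supremum over $K$ of the best ratio with polynomially many queries is $\beta$.*

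Thus the logarithmic dependence on curvature in Theorem 2 relies on the objective being a sum over models.

## 4. Application to Trained Losses

A function of the form (3) is a minimum of additive functions. Hence

$$g(S\cup T)\ge g(S)+g(T)\quad\text{for disjoint }S,T.\tag{5}$$

Its curvature is therefore at most $0$, and Theorem 2(1) gives the ratio

$$\rho^\circ=\frac1K+\Big(1-\frac1K\Big)\frac1\alpha .$$

This holds for different architectures too, and needs only training runs on single instances. The next theorem shows that it cannot be improved (proven in Appendix B).

**Theorem 6.** *Fix $K\ge2$ and $\alpha\in(0,1)$. Consider inputs with $g_1=\dots=g_K=g$, where $g$ has the form (3) and is $\alpha$-submodular.*

1. *Every partition costs at most $\rho^\circ\cdot\mathrm{OPT}$.*
2. *No algorithm that accesses $g$ through $e^{o(N)}$ value queries guarantees a smaller constant ratio. This holds for finite hypothesis classes with $\lambda=0$.*
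3. *Assuming the UGC, guaranteeing a smaller constant ratio is NP-hard, even when the losses are explicitly given, convex and Lipschitz, and $\lambda>0$.*

**Discussion on scope.** The theorem concerns the true parameter $\alpha$. The instances in part (3) have $\lambda$ of order $1/N$, so the explicit estimate $\alpha_G$ of Sangani et al. is far below $\alpha$ on them. We make no hardness claim for constant $\lambda$ and constant Lipschitz bound. A proof of the UGC has been announced (OpenAI, 2026), but we keep it as a stated assumption.

## 5. Conclusion

We determined the query approximability of partitioning with $\alpha$-submodular costs up to an absolute constant, and exactly in four regimes. For trained losses with identical architectures, a guarantee that separates a clustering method from an arbitrary partition must use more than $K$, $\alpha$ and $\kappa$. The exact value of $\rho_K(\alpha,\kappa)$ remains open for fixed $K\ge3$ and $\frac{1-\alpha}{K-\alpha}<\kappa<1$.

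# Appendix

## A. Proofs of the Technical Results in Section 3

### A.1. The Two Lemmas

**Proof of Lemma 3.** Every level set of $x$ is a prefix of the order, so $g(\{i:x_i\ge\tau\})=\sum_{i:x_i\ge\tau}y_i$. Integrating gives $\hat g(x)=\sum_iy_i\psi(x_i)=A_x(x)$.

The set $P$ is also a prefix. Add the elements of $P\setminus R$ to $R\cap P$ in order. When $i$ is added, the current set contains all its predecessors, so its gain is at most $y_i/\alpha$. Hence

$$g(R\cap P)\ge y(P)-y(P\setminus R)/\alpha .$$

Now add instead the elements of $R\setminus P$ to $R\cap P$ in order. When $i$ is added, the current set contains only predecessors of $i$, so its gain is at least $\alpha y_i$. Hence $g(R)\ge g(R\cap P)+\alpha y(R\setminus P)\ge A_x(\mathbf 1_R)$. ∎

**Proof of Lemma 4.** Let $a=|S\cap R|$ and $b=|(S\cap E)\setminus R|$. Then $f_R(S)=Z(a,b)$, where $Z=\mu pH(X)+(1-\mu p)H(Y)$ and

$$X=\max\Big\{a+b,\frac{a-\Delta}p\Big\},\qquad Y=\min\Big\{a+b,\frac{b+\Delta}{1-p}\Big\}.$$

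Regard these as functions on $\mathbb R_{\ge0}^2$. Both $X$ and $Y$ are nondecreasing in each coordinate. If $a\le p(a+b)+\Delta$, then $X=Y=a+b$. Otherwise $X$ and $Y$ equal their second expressions. So along axis-parallel segments $Z$ is continuous and piecewise linear, and outside finitely many points

$$\partial_aZ\in\{H'(X),\ \mu H'(X)\},\qquad\partial_bZ\in\{H'(Y),\ \nu H'(Y)\}.$$

Let $(a,b)\le(\tilde a,\tilde b)$, and let $\tilde X,\tilde Y$ be the values at the second point. Since $H'$ is nonnegative and nonincreasing, $\alpha\le\mu\le1$ and $1\le\nu\le1/\alpha$, we have

$$\partial_aZ(a,b)\ge\alpha H'(\tilde X)\ge\alpha\,\partial_aZ(\tilde a,\tilde b),\qquad \partial_bZ(a,b)\ge H'(\tilde Y)\ge\alpha\,\partial_bZ(\tilde a,\tilde b).$$

The marginal gain of an element of $E$ is the integral of one of these derivatives over a unit segment. Other elements have gain zero. This proves (1).

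Part (2) is Hoeffding's inequality for $|S\cap R|$. For (3), at $S=R$ we have $X\le|R|/p$ and $Y\le\Delta/(1-p)$, and Jensen's inequality applies. ∎

### A.2. Upper Bounds in Theorem 2

We use two published facts. The first follows from the regret bound for projected gradient descent.

**Fact 7** (Zinkevich, 2003). *Let $Q$ be a compact convex set of diameter $d$. Suppose each $x\in Q$ comes with an affine function $A_x$ whose gradient has norm at most $M$. Then $T$ projected gradient steps give points $x^1,\dots,x^T$ such that, for every $z\in Q$,*
$$\min_tA_{x^t}(x^t)\le\max_tA_{x^t}(z)+Md/\sqrt T .$$

**Fact 8** (Wang and Wang, 2011). *Suppose a distribution has a monotone density on its support $[0,u]$, and its mean $m$ satisfies $u/K\le m\le u-u/K$. Then there are $K$ random variables, each with this distribution, whose sum is almost surely $Km$.*

Below, $(R_1,\dots,R_K)$ is an optimal partition and $v_i=\min_kg_k(i)$.

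**(a) Ratio $\rho_0=\frac1K+(1-\frac1K)\beta$ for $\kappa<1$.** Fix an instance $i$ and put $a_k=(1-\kappa)g_k(i)$. By (1), its marginal gains under $g_k$ lie in $[a_k,\beta a_k]$. We claim that some distribution $q$ on $[K]$ satisfies

$$\beta\sum_kq_ka_k-(\beta-1)q_ra_r\le\rho_0a_r\quad\text{for all }r.\tag{6}$$

By the minimax theorem, it suffices to show the following. For each distribution $x$ on $[K]$, with $\bar a=\sum_rx_ra_r$, some $k$ has $a_k(\beta-(\beta-1)x_k)\le\rho_0\bar a$. If no $k$ does, then

$$\bar a=\sum_kx_ka_k>\rho_0\bar a\sum_k\frac{x_k}{\beta-(\beta-1)x_k}\ge\bar a .$$

The last step uses convexity of $t\mapsto t/(\beta-(\beta-1)t)$ on $[0,1]$ and $\rho_0=\beta-(\beta-1)/K$. This contradiction proves the claim.

Find $q$ by linear programming, and assign $i$ according to $q$. Do this for every $i$. To compare the result with the optimum, first delete all misplaced instances from the sets $R_k$, and then insert them into their new parts. Moving $i$ from $R_r$ to a model $k\ne r$ raises the cost by at most $\beta a_k-a_r$. By (6),

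$$\sum_{k\ne r}q_k(\beta a_k-a_r)\le(\rho_0-1)a_r .$$

By (1), the numbers $a_r$ sum over all instances to at most OPT. So the expected cost is at most $\rho_0\mathrm{OPT}$.

**(b) Unrestricted curvature.** Let $v=\max_iv_i$. Monotonicity and (1) give $v\le\mathrm{OPT}\le Nv/\alpha$. The case $v=0$ is trivial. Otherwise, forbid the pairs $(i,k)$ with $g_k(i)>Nv/\alpha$, which no optimal partition uses.

Let $Q$ be the set of $x\ge0$ that have $\sum_kx_{ik}=1$ for all $i$ and vanish on forbidden pairs. Sum the affine functions of Lemma 3 over $k$. On the allowed coordinates, the coefficients are at most $Nv/\alpha^3$. Apply Fact 7 with $z$ the optimal partition. Polynomially many steps give $x\in Q$ with

$$\sum_k\hat g_k(x_{\cdot k})\le(1+\epsilon)\mathrm{OPT}.$$

Suppose that random thresholds $\tau_1,\dots,\tau_K\in[0,1]$ sum to $1$, and that each has density at most $\rho\psi'$. Then the sets $\{i:x_{ik}\ge\tau_k\}$ cover $D$, and their expected total cost is at most $\rho\sum_k\hat g_k(x_{\cdot k})$. The algorithm tries all $(N+1)^K$ tuples of prefixes, keeps the cheapest cover, and removes overlaps. Its ratio is at most $(1+\epsilon)\rho$. It remains to construct the thresholds.

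For $K=2$, take $\tau_1$ uniform and $\tau_2=1-\tau_1$. Since $\psi'\ge\alpha$, this gives $\rho=1/\alpha$.

For $K\ge3$, let $\rho^*$ solve

$$\int_0^1\max\{0,\,1-\rho\psi(p)\}\,dp=\frac1K .\tag{7}$$

The left side is continuous, decreases strictly to $0$, and is at least $1/2$ at $\rho=1$. So $\rho^*$ is unique and exceeds $1$. Put $u=\psi^{-1}(1/\rho^*)<1$. The distribution function $\rho^*\psi$ on $[0,u]$ has a nondecreasing density and mean $1/K$. By Fact 8, the thresholds exist provided $u\ge1/(K-1)$.

*Case $2/K\le p_0$.* This means $K\ge4$, or $K=3$ and $\alpha\le1/2$. Here $\rho^*=K/(2\alpha)$ and $u=2/K\ge1/(K-1)$.

*Case $K=3$ and $\alpha>1/2$.* At $\rho=1/\psi(p_0)$, the left side of (7) is $p_0/2<1/3$. Hence $u>p_0\ge1/2$, as required. Put $q=1/\rho^*$. Since $\psi^{-1}(z)=\min\{z/\alpha,\,1-\alpha+\alpha z\}$, equation (7) becomes

$$\frac q3=\int_0^q\psi^{-1}(z)\,dz=(1-\alpha)q+\frac{\alpha q^2}2-\frac{\alpha(1-\alpha)}{2(1+\alpha)} .$$

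The positive root gives the formula in Theorem 2(3), which equals $3/2$ at $\alpha=1$. If $\alpha<1$, then $\psi(p)>\alpha p$ on $(p_0,2/3)$. So the left side of (7) is below $1/3$ at $\rho=3/(2\alpha)$, and $\rho^*<3/(2\alpha)$.

**(c) Ratio $\omega/\alpha$ for $\kappa<1$.** An instance with $v_i=0$ can be added at the end for free, so assume that all $v_i>0$. Call $(i,k)$ *admissible* if $g_k(i)\le\beta v_i$. An optimal partition uses only admissible pairs. Otherwise, moving $i$ to its cheapest model would save more than $v_i/\alpha$ and cost at most $v_i/\alpha$.

The algorithm grows $S_1,\dots,S_K$ from empty sets. Let $U_l$ be the set of unassigned instances admissible for $l$. Each round adds a nonempty set $T\subseteq U_k$ to some $S_k$, at *price* $\pi=g_k(T\mid S_k)/v(T)$. We ensure that

$$\alpha\pi\le\frac{g_l(R)}{v(R)}+\epsilon\quad\text{for all }l\text{ and all nonempty }R\subseteq U_l.\tag{8}$$

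To do so, apply Fact 7 to the probability simplex on each nonempty $U_l$. At a point $x$, order $U_l$ by decreasing $x_i/v_i$. Let $y_i$ be the gain of $i$ under $g_l$, given $S_l$ and its predecessors. Put $A_x(z)=\sum_iy_iz_i/v_i$, whose coefficients lie in $[0,\beta/\alpha]$.

By $\alpha$-submodularity, $y(R)\le g_l(R)/\alpha$. So at the point $z$ with $z_i=v_i/v(R)$ on $R$, we have $A_x(z)\le g_l(R)/(\alpha v(R))$. On the other hand, for $T_\tau=\{i\in U_l:x_i/v_i\ge\tau\}$,

$$A_x(x)=\int_0^\infty g_l(T_\tau\mid S_l)\,d\tau,\qquad 1=\int_0^\infty v(T_\tau)\,d\tau .$$

Hence some nonempty $T_\tau$ has price at most $A_x(x)$. Choosing the lowest price found gives (8) after polynomially many steps.

Charge $\pi v_i$ to each $i\in T$. The charges sum to the final cost. Fix $k$, and put $V=v(R_k)$ and $F=g_k(R_k)-(1-\kappa)V\ge0$. Suppose the unassigned part $R$ of $R_k$ has weight $v(R)=r>0$. By (1), $g_k(R)\le F+(1-\kappa)r$. Applying (8) to $R$, and to a singleton with its cheapest model, gives

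$$\alpha\pi\le1-\kappa+\min\{\kappa,F/r\}+\epsilon .$$

The right side is nonincreasing in $r$. Therefore $\alpha$ times the total charge to $R_k$ is at most

$$(1-\kappa+\epsilon)V+\int_0^V\min\{\kappa,F/r\}\,dr\le(1-\kappa+\epsilon+\kappa e^{-\omega})V+\omega F=\omega\,g_k(R_k)+\epsilon V .$$

Here we split the integral at $Ve^{-\omega}$ and used (4). Since $V\le g_k(R_k)/(1-\kappa)$, summing over $k$ and letting $\epsilon\to0$ gives the ratio $\omega/\alpha$.

Finally, $\omega\le\ln\frac e{1-\kappa}$. Indeed, at that value the left side of (4) is at least the right side, because $\ln\frac1{1-\kappa}\ge\kappa$. As $\mathcal F(\alpha,\kappa)\subseteq\mathcal F(\alpha,1)$, parts (a)–(c) prove all upper bounds in Theorem 2. ∎

### A.3. Lower Bounds in Theorem 2

**Indistinguishability.** Suppose that random costs $g_k$ and fixed *public* costs $\bar g_k$ satisfy $\Pr[g_k(S)\ne\bar g_k(S)]\le e^{-\Omega(N)}$ for each fixed $k$ and $S$. Let $\overline{\mathrm{OPT}}$ be the public optimum. Fix the coins of an algorithm making $e^{o(N)}$ queries, and run it on the public costs. With probability $1-o(1)$, the two families agree on all its queries and on its output. Its expected cost on the random input is therefore at least $(1-o(1))\overline{\mathrm{OPT}}$. Its ratio is at least this quantity divided by $\mathbb E[\mathrm{OPT}]$.

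All blocks below have $\Delta=\eta N$. Their public versions are $H(|S\cap E|)$, by Lemma 4(2). We let $N\to\infty$ and then $\eta\to0$, which makes the last term in Lemma 4(3) negligible.

**Enforcing the curvature.** Let $1\le\nu\le1/\alpha$. Suppose $f\in\mathcal F(\alpha,1)$ has all singleton values equal to $1$ and all marginal gains in $[\nu/\beta,\nu]$. Subtract $1-\alpha\nu$ from $f(S)$ for every nonempty $S$. Singleton values become $\alpha\nu$, and all other marginal gains are unchanged. Those gains lie between $(1-\kappa)\alpha\nu$ and $\alpha\nu/\alpha$, so the new function belongs to $\mathcal F(\alpha,\kappa)$. The cost of a partition changes by at most $K$.

**(a) Parts (1) and (2).** Let $(R_1,\dots,R_K)$ be a uniformly random assignment of $D$. Give model $k$ the block function $f_{R_k}$ with

$$E=D,\qquad p=1/K,\qquad H(s)=s,\qquad\mu=\max\{\alpha,1/\rho_0\}.$$

This is a valid block because $p\le p_0$. Its marginal gains lie in $[\mu,\nu]$, where $\nu=(K-\mu)/(K-1)$. The inequality $\mu\ge\nu/\beta$ is equivalent to $\mu\ge1/\rho_0$, so the curvature can be enforced.

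Every partition has public cost at least $N-K$. The hidden partition has expected cost at most $\mu N+2K\eta N$. Hence, for all parameters,

$$\rho_K(\alpha,\kappa)\ge\min\{1/\alpha,\rho_0\}\ge\frac1{2\alpha}.\tag{9}$$

We have $\rho_0\le1/\alpha$ exactly when $\kappa\le(1-\alpha)/(K-\alpha)$. Together with Appendix A.2, this proves parts (1) and (2), and part (3) for $K=2$.

**(b) Part (3) for $K\ge3$.** Take $\rho^*$ and $u$ from (7). Fix a large integer $L$ and put $m=\lfloor uL\rfloor<L$. A *type* is a vector $r\in\{0,\dots,L-1\}^K$ with $\sum_kr_k\ge L$. Create $n$ instances of each type. Let $E_{k,j}$ be the set of instances whose type has $r_k=j$.

For each instance, lay arcs of lengths $r_1/L,\dots,r_K/L$ consecutively around a circle of circumference $1$. Choose an independent uniform point, and put the instance in $R_k$ if that point lies in arc $k$. The sets $R_k$ cover $D$. Each element of $E_{k,j}$ belongs to $R_k$ independently with probability $j/L$.

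Let $H(s)=\min\{Ks/n,1\}$. Let $f_{k,j}$ be the block function on $E_{k,j}$ with $p=j/L$, $\mu p=\psi(p)$ and hidden set $R_k\cap E_{k,j}$. Define

$$g_k(S)=KL\cdot H(|S\cap E_{k,0}|)+\sum_{j=1}^mf_{k,j}(S).$$

This is a sum of functions in $\mathcal F(\alpha,1)$, so it lies in $\mathcal F(\alpha,1)$. Since $R_k$ misses $E_{k,0}$, monotonicity and Lemma 4(3) give

$$\mathbb E[\mathrm{OPT}]\le K\sum_{j=1}^m\psi(j/L)+O_{K,L}(\eta).$$

Now take any partition. Call level $j$ *open* for $k$ if $|S_k\cap E_{k,j}|\ge n/K$. If some level $0$ is open, the public cost is at least $KL$. Otherwise, let $j_k$ be the largest level in $\{0,\dots,m\}$ that is not open for $k$.

The vector $(j_1,\dots,j_K)$ is not a type. If it were, some model $k$ would receive at least $n/K$ of its instances, which would open level $j_k$. Hence $\sum_kj_k<L$, and the public cost is at least $\sum_k(m-j_k)>Km-L$. So in both cases it is at least $Km-L$.

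Letting $L\to\infty$ last, we obtain

$$\rho_K(\alpha,1)\ge\frac{Ku-1}{K\int_0^u\psi(p)\,dp}=\rho^* .$$

The equality holds because (7) says that $u-\rho^*\int_0^u\psi=1/K$.

**(c) Parts (4) and (5).** Part (4) at $\kappa=0$ follows from part (1), so let $0<\kappa<1$. Fix $2\le j\le K$ and $\phi\in(0,1]$. Put

$$p=1/j,\qquad\mu=\alpha,\qquad\nu=\frac{1-\alpha p}{1-p}\le2,\qquad c=(1-\kappa)\nu .$$

Our choices of $j$ will ensure that $c<1$.

The types are now the $j$-element subsets of $[K]$, each with the same number of instances. Let $E_k$ be the set of instances whose type contains $k$, so $|E_k|=M:=jN/K$. Put each instance in $R_k$ for one independent, uniformly chosen $k$ in its type. Use the block on $E_k$ with

$$H(s)=cs+(1-c)\min\{s,\phi M\},$$

and give model $k$ the cost $f_{R_k}(S)+|S\setminus E_k|$. Its marginal gains lie in $[\alpha c,\nu]=[\nu/\beta,\nu]$, so the curvature can be enforced. The hidden partition has expected cost at most $\alpha N(c+(1-c)\phi)+2K\eta N$.

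Before the curvature adjustment, the public cost of a partition is

$$cN+(1-c)\sum_k\big[\min\{|S_k\cap E_k|,\phi M\}+|S_k\setminus E_k|\big].$$

Suppose exactly $w$ models have $|S_k\cap E_k|\ge\phi M$. Their minimum terms contribute $w\phi M$ to the sum. Each instance whose type avoids these models contributes one further unit, wherever it is placed. Thus

$$\rho_K(\alpha,\kappa)\ge\frac{c+(1-c)\min_{0\le w\le K}\Big[\phi\,\frac{jw}K+\binom{K-w}j\Big/\binom Kj\Big]}{\alpha\,(c+(1-c)\phi)}.\tag{10}$$

*Part (4).* Take $K=j^2$ and $\phi=e^{-\omega}$, and let $j\to\infty$, so that $c\to1-\kappa$. With $t=w/j$, the ratio of binomials is at least $\max\{0,1-t/(j-1)\}^j$. This converges to $e^{-t}$ uniformly on $t\ge0$. Moreover, $\min_t(\phi t+e^{-t})=\phi(1+\omega)$. By (10) and (4),

$$\sup_K\rho_K(\alpha,\kappa)\ge\frac{1-\kappa+\kappa\phi(1+\omega)}{\alpha(1-\kappa+\kappa\phi)}=\frac\omega\alpha .$$

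*Part (5).* If $K\le3$ or $\kappa<3/4$, use (9). If $K\ge4$ and $\kappa=1$, use part (3). Otherwise, take $j=\lfloor K/2\rfloor$ and $\phi=c$, noting that $c\le2(1-\kappa)\le1/2$. Put

$$t=\min\{K/4,\ \tfrac12\log_4(1/c)\}.$$

If $w\ge t$, the first term in the bracket of (10) is at least $ct/3$. If $w<t$, the second term equals

$$\prod_{l=0}^{w-1}\frac{K-j-l}{K-l}\ge4^{-t}\ge c\,4^t\ge ct .$$

Hence $\rho_K(\alpha,\kappa)\ge t/(12\alpha)$. Since $1/c\ge(1-\kappa)^{-1/2}$ and $\kappa\ge3/4$, we have $t=\Omega(\min\{K,\ln\frac e{1-\kappa}\})$. ∎

### A.4. Proof of Proposition 5

Choosing the cheapest singleton in each $\{i\}\times[K]$ has ratio at most $\beta$, by (1). For $\kappa=0$, the lower bound follows from Theorem 2(1).

For $\kappa>0$, use one block on $E=D\times[K]$ with $p=1/K$, $\mu=\alpha$ and

$$H(s)=cs+(1-c)\min\{s,N\},\qquad c=(1-\kappa)\nu .$$

For large $K$ we have $c<1$, and the curvature can be enforced as before. Let $R$ contain one independent uniform pair from each $\{i\}\times[K]$. For fixed $S$, the count $|S\cap R|$ is a sum of $N$ independent indicators with total mean $p|S|$. So Hoeffding's inequality again gives indistinguishability.

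Every feasible set has public cost at least $N-1$. By Lemma 4(3), the expected cost of $R$ is at most $\alpha N(c+(1-c)/K)+2\eta N$. Letting $N\to\infty$, then $\eta\to0$, and then $K\to\infty$ gives the ratio $\beta$. ∎

## B. Proof of Theorem 6

**Part (1).** By (5), every partition costs at most $g(D)$, and $\sum_ig(i)\le\mathrm{OPT}$. For an optimal partition, (1) gives

$$g(D)\le g(R_k)+\frac1\alpha\sum_{i\notin R_k}g(i)\quad\text{for every }k.$$

Averaging over $k$ yields $g(D)\le\rho^\circ\,\mathrm{OPT}$.

For the other two parts, note that if all regularized losses lie in $[1,1/\alpha]$, then so do all marginal gains of $g$. In that case $g$ is $\alpha$-submodular.

**Part (2).** Let $m=\lceil\eta N\rceil$, and let $(R_1,\dots,R_K)$ be a uniformly random assignment of $D$. The hypothesis class has two kinds of members:

- for each $M\subseteq D$ with $|M|\le m$, a hypothesis with loss $1$ on $M$ and $\rho^\circ$ elsewhere;
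- for each $k$, a hypothesis with loss $1$ on $R_k$ and $1/\alpha$ elsewhere.

Then $\mathrm{OPT}=N$. The first kind alone gives the public cost

$$\bar g(S)=\rho^\circ|S|-(\rho^\circ-1)\min\{|S|,m\}.$$

If $|S|\le m$, then $g(S)=\bar g(S)=|S|$. Otherwise, except with probability $e^{-\Omega(N)}$, every $k$ satisfies $|S\cap R_k|\le|S|/K+(1-1/K)m$. The loss of the $k$th hidden hypothesis on $S$ is then at least $\rho^\circ|S|-(\rho^\circ-1)m$, so again $g(S)=\bar g(S)$.

Every partition has public cost at least $\rho^\circ N-(\rho^\circ-1)Km$. Apply the indistinguishability argument of Appendix A.3, and let $\eta\to0$.

**Part (3).** We reduce from the following problem.

**Fact 9** (Bansal and Khot, 2010). *Assume the UGC, and fix $K\ge2$ and $\epsilon>0$. Given a $K$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish between these cases.*

- *YES: There are disjoint vertex sets $V_1,\dots,V_K$, covering at least $(1-\epsilon)N$ vertices, each of which meets every hyperedge at most once.*
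- *NO: Every vertex set containing no hyperedge has at most $\epsilon N$ vertices.*

Let $D$ be the vertex set, and let

$$\Theta=\Big\{\theta\in[0,1]^D:\ \sum_{i\in e}\theta_i\le1\text{ for every hyperedge }e\Big\}.$$

Choose $\epsilon$ so small that $B=1/\alpha-\epsilon>1$. Put $\lambda=\epsilon/N$ and

$$\ell_i(\theta)=B-(B-1)\big(\theta_i-\operatorname{dist}(\theta,\Theta)\big),\qquad\theta\in\mathbb R^D .$$

These losses are convex and $2(B-1)$-Lipschitz. Euclidean projection onto $\Theta$ increases no $\ell_i$. It also does not increase $\|\theta\|$, because $0\in\Theta$. We may therefore restrict training to $\Theta$. There the regularized losses lie in $[1,1/\alpha]$, so $g$ is $\alpha$-submodular.

In the YES case, the models $\mathbf 1_{V_1},\dots,\mathbf 1_{V_K}$ lie in $\Theta$. They give $\mathrm{OPT}\le(1+B\epsilon)N$.

In the NO case, for every $\theta\in\Theta$ the set $\{i:\theta_i>1/K\}$ contains no hyperedge, so it has at most $\epsilon N$ elements. Any $K$ models $\theta^1,\dots,\theta^K\in\Theta$ thus satisfy $\sum_i\max_k\theta_i^k\le(1/K+K\epsilon)N$. Hence

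$$\mathrm{OPT}\ge\big(B-(B-1)(1/K+K\epsilon)\big)N .$$

The ratio of the two bounds tends to $\rho^\circ$ as $\epsilon\to0$. ∎
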